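# The Scope of Approximate Calibration for Discrete Properties: Four Classes but Not Five

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster is calibrated for a discrete property, such as the mode, if the report attached to each prediction is optimal for the outcomes observed under that prediction. Finocchiaro, Ganson and Khurana measure approximate calibration by how often a report fails to be optimal. They bound this error for strongly orderable properties, under margin and smoothness assumptions. We determine which finite elicitable properties can be calibrated in this 0-1 metric with no assumptions on the data, in the sequential setting of Foster and Vohra.

Every tie between reports defines a family of cones. We prove that the error can be driven to zero if and only if, at every tie, Brownian motion has infinite expected exit time from one of these cones. Consequently the mode can be calibrated for at most four classes, rankings for at most two, and the median for any number. For almost every loss matrix we also find the exact minimax exponent. For the mode on two, three and four classes, the error after $T$ rounds decays with exponent $1/2$, $1/4$ and approximately $0.087$.

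## 1 Introduction

Calibration asks that predictions be borne out on the occasions when they are made. For probabilistic predictions this can always be arranged: a randomized forecaster achieves vanishing calibration error on every sequence of outcomes [13]. In multiclass problems, however, the object of interest is often a *property* of the outcome distribution. Noarov and Roth [19] show that, among continuous scalar properties and under mild conditions, calibration is possible precisely for the elicitable ones.

No such characterization is known for approximate calibration of *discrete* properties like the mode or a ranking. Their natural metric is the 0-1 metric [10], which charges fully for a report that misses optimality by any amount. Finocchiaro, Ganson and Khurana [12] give approximate guarantees in this metric by passing through a continuous intermediary. Their bound covers strongly orderable properties. It needs Lipschitz conditional distributions and predictions that avoid the decision boundaries, and it need not vanish when the intermediary is perfectly calibrated. This leaves a basic question open: which discrete properties can be approximately calibrated at all?

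We answer this question for sequential forecasting. Elicitability turns out to be insufficient. The answer is governed by one number $\theta(\gamma)$, which measures how quickly sampling noise dislodges a report that leads at a tie.

- If $\theta(\gamma)\le 1$, some forecaster has vanishing 0-1 error against every adversary, and is also calibrated in the usual probabilistic sense.
- If $\theta(\gamma)>1$, every forecaster errs on a constant fraction of rounds, even on i.i.d. outcomes from a known distribution.

Section 3 proves this characterization. Section 4.1 finds the minimax exponent for almost every loss, and Section 4.2 bounds the number of bins needed. Section 4.3 evaluates these quantities for common tasks. For the mode, the criterion becomes the Brownian pursuit problem of Bramson and Griffeath [4], whose solution [21] places the threshold between four and five classes.

## 2 Background and related work

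Labels lie in $\mathcal Y=\{1,\dots,n\}$, and $\Delta$ is the simplex over $\mathcal Y$. We write $\|\cdot\|$ for the $L_1$ norm. Constants $c,C>0$ may change from line to line. They may depend on the loss and on other fixed parameters, but never on the horizon, the number of bins or the forecaster.

### 2.1 Properties and ties

A discrete loss assigns a vector $\ell_r\in[0,1]^n$ to each report $r$ in a finite set $\mathcal R$, with $|\mathcal R|\ge2$. It elicits the property
$$\gamma(p)=\arg\min_r\langle \ell_r,p\rangle,$$
which we also apply to vectors of label counts. As usual, we assume that every report is uniquely optimal for some $p$. The sets $\gamma(p)$ are the *optimal sets*. The *gap* of $r$ is $g_r(p)=\langle\ell_r,p\rangle-\min_s\langle\ell_s,p\rangle$.

**Definition 1 (Simple property).** The property $\gamma$ is *simple* if, for every $p$, the vectors $(\ell_r)_{r\in\gamma(p)}$ restricted to $\operatorname{supp}p$ are affinely independent.

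Almost every loss matrix is simple. Indeed, for a generic matrix and fixed $r$, any $k$ differences $\ell_s-\ell_r$ with $s\ne r$ are linearly independent on any set of at least $k$ labels. Differences within $\gamma(p)$ are orthogonal to $p$, so there are fewer than $|\operatorname{supp}p|$ of them. We use simplicity only for rates.

### 2.2 Calibration in sequential settings

The forecaster fixes a prediction space, such as $\Delta$ or $\mathbb R^d$, and a link $\psi$ from it to $\mathcal R$. In each of $T$ rounds it draws a prediction. An adversary chooses the label, knowing the past but not the current draw. The rounds with prediction $u$ form a *bin*, with size $\tau_u$ and label counts $N_u$.

**Definition 2 (Sequential $\gamma$-calibration error).** The bin $u$ is *correct* if $\psi(u)\in\gamma(N_u)$, and *wrong* otherwise. Let
$$\mathrm{Err}_T=\sum_u\tau_u\,\mathbf 1\{u\text{ is wrong}\}.$$
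We write $e_T(\gamma)$ for the minimax value of $\mathbb E\,\mathrm{Err}_T/T$, and $e_{T,B}(\gamma)$ for this value when at most $B$ bins may be used. We call $\gamma$ *calibratable* if $e_T(\gamma)\to0$.

Only the bins and their reports matter, so $|\mathcal R|T$ possible predictions always suffice. For predictions in $\Delta$ we also use the standard error $\mathrm{ECE}_T=\sum_u\|N_u-\tau_uu\|$.

Definition 2 uses the metric of [10, 12], with two changes from the setting of [12]. Without either change, no property admits an assumption-free guarantee.

First, our conditional distributions are empirical. For population distributions, consider a single feature and two arbitrarily close label distributions with disjoint optimal sets. No fixed sample size separates them, so the worst-case expected error is at least $1/2$.

Second, we condition on the intermediate prediction $u$, where [12] condition on $\psi(u)$. Their choice is the case of one bin per report, and Theorem 3(a) shows that its error cannot vanish.

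Recent sharp rates concern continuous properties [7, 17] or binary probabilities [18]. A different line of work weights each wrong bin by its suboptimality. This gives swap regret, which is $\tilde O(\sqrt T)$ for finite losses [3] and for Lipschitz convex losses on an interval [16]. The error $\mathrm{Err}_T$ bounds swap regret from above. In contrast, small swap regret is compatible with every bin being wrong.

### 2.3 Brownian motion in cones

**Fact 1 ([8, 1]; see also [9]).** Let $K\subsetneq\mathbb R^k$ be a nonempty open convex cone. Let $\lambda>0$ be the degree of the positive homogeneous harmonic function on $K$ that vanishes on $\partial K$. For standard Brownian motion $W$, any $x\in K$ and any nonempty open $U\subseteq K$, the quantity
$$t^{\lambda/2}\Pr\big[x+W_h\in K\text{ for all }h\le t,\ \ x+W_t\in\sqrt t\,U\big]$$
has a finite positive limit as $t\to\infty$.

The degree strictly decreases when the cone is enlarged. It equals $1$ for a half-space and $\pi/\varphi$ for a wedge of angle $\varphi$.

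Let $H_p$ be the space of vectors supported on $\operatorname{supp}p$ whose coordinates sum to zero. Let $W^p$ be Brownian motion in $H_p$ with covariance $\operatorname{diag}(p)-pp^\top$. We use the martingale invariance principle [11, Theorem 7.1.4] in the following form. Suppose labels have conditional laws within $\eta$ of $p$. Center their counts by the conditional means, and rescale time by $t$ and space by $\sqrt t$. The result converges to $W^p$ as $t\to\infty$ and $\eta\to0$.

**Definition 3 (Exit exponent).** For $r\in A\subseteq\gamma(p)$, let
$$Z(x)=\max_{s\in A}\langle\ell_r-\ell_s,x\rangle,\qquad K=\{x\in H_p:Z(x)=0\}.$$
Set $\theta(p,A,r)=0$ if $K=H_p$, and $\theta(p,A,r)=\infty$ if $K$ has empty interior in $H_p$. Otherwise set $\theta(p,A,r)=\lambda/2$, where $\lambda$ is computed for $\operatorname{int}K$ in coordinates that make $W^p$ standard. Write $\theta(p,r)=\theta(p,\gamma(p),r)$, and
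$$\theta(\gamma)=\sup_p\min_{r\in\gamma(p)}\theta(p,r),\qquad \bar\theta(\gamma)=\sup_p\max_{r\in\gamma(p)}\theta(p,r).$$

The exponent depends only on the covariance under $p$ of the loss differences within $A$. It is at most $1$ exactly when the expected exit time from $K$ is infinite. For $0<a<\theta(p,A,r)$ and any fixed $z$,
$$\Pr\Big[\sup_{h\le t}Z(W^p_h)\le z\Big]=O(t^{-a}).\tag{1}$$
Indeed, $\{Z\le z\}$ lies in a translate of $\operatorname{int}K$ if this interior is nonempty. Otherwise it lies in a slab, where the probability decays exponentially.

## 3 Characterizing calibratable discrete properties

**Theorem 1.** Let $\gamma$ be any finite elicitable property.

1. Suppose $\theta(\gamma)\le1$. For every $\epsilon>0$ and all large $T$, some forecaster predicts distributions $u\in\Delta$ with $\gamma(u)=\{\psi(u)\}$ and guarantees $\mathbb E[\mathrm{Err}_T+\mathrm{ECE}_T]\le\epsilon T$ against every adversary.
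2. Suppose $\theta(\gamma)>1$. There are $p\in\Delta$ and $c>0$ such that, on i.i.d. labels from $p$, every forecaster has $\mathbb E\,\mathrm{Err}_T\ge cT$ for all $T$.

In particular, $\gamma$ is calibratable if and only if $\theta(\gamma)\le1$.

**Motivating example.** Consider the mode under uniform labels. A large bin whose size is fixed in advance is wrong with probability about $1-1/n$. Suppose instead that we give each bin a trial of $t_1$ rounds, and then keep it only while its report is strictly in the lead. A failed trial costs $t_1$. A successful bin is retired while still correct, and it lasts beyond $ht_1$ rounds with probability about $h^{-\theta}$. Successful bins therefore absorb nearly all rounds when $\int^\infty h^{-\theta}\,dh$ diverges.

Section 3.1 extends this idea to adversarial labels. Section 3.2 shows that no other strategy helps when the integral converges, including waiting for wrong bins to recover.

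### 3.1 Algorithm from retiring bins

We follow Hart's minimax proof of calibration [14]. With finitely many possible predictions, the game is finite. It therefore suffices to respond to each randomized adversary separately, so we may assume that the forecaster knows the conditional law $q$ of the next label.

We sort these laws into finitely many *types*. A type carries a report $r$, a set of rivals $S\subseteq\mathcal R\setminus\{r\}$, and integers $t_1\le t_2$. The *margin* of a bin of this type is $\mu(N)=\min_{s\in S}\langle\ell_s-\ell_r,N\rangle$, with $\min\emptyset=\infty$.

> **Algorithm 1 (Retiring bins).** In each round:
> 1. Find the type of $q$. If it has no open bin, open one with an unused prediction linked to its report.
> 2. Make that prediction and add the label to the bin.
> 3. Retire the bin if its size is $t_2$, or if its size is at least $t_1$ and $\mu(N)<1$.

One label lowers the margin by at most $1$. So if $S=\mathcal R\setminus\{r\}$, then
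$$\text{every wrong bin has size at most }t_1.\tag{2}$$
In the analysis, bins still open after round $T$ are completed with fictitious labels drawn from a law of their type.

*Proof of Theorem 1(1).* Fix $p$, and choose $r\in\gamma(p)$ with $\theta(p,r)\le1$. Let $S$ contain the reports whose loss differs from $\ell_r$ on $\operatorname{supp}p$. Put $t_2=\Lambda t_1$ for an integer $\Lambda$. Feed one bin i.i.d. labels from $p$, and let $\tau$ and $N$ be its size and counts at retirement. Reports outside $S$ always tie with $r$, so the bin can be wrong only if $\tau=t_1$.

Rivals outside $\gamma(p)$ fall behind $r$ at a linear rate. For $s\in S\cap\gamma(p)$, the functional $\ell_s-\ell_r$ is nonzero on $H_p$, so it is positive on $\operatorname{int}K$. The invariance principle and Fact 1 give, for $1\le h\le\Lambda$,
$$\liminf_{t_1\to\infty}\Pr[\tau\ge ht_1]\ \ge\ \Pr\big[W^p\in\operatorname{int}K\text{ throughout }[1,h]\big]\ \ge\ c/h,$$
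where $c$ does not depend on $\Lambda$. By Fatou's lemma, $\liminf\mathbb E\tau/t_1\ge c\log\Lambda$.

Choose $\Lambda$, and then $t_1\ge n/\epsilon^2$, so that $t_1\le\epsilon\,\mathbb E\tau$. Wald's second identity gives $\mathbb E\|N-\tau p\|\le\sqrt{n\,\mathbb E\tau}\le\epsilon\,\mathbb E\tau$. Hence the cost
$$\chi=\tau\,\mathbf 1\{\text{wrong}\}+\|N-\tau p\|-3\epsilon\tau$$
has strictly negative expectation. It is bounded and depends on at most $t_2$ labels. By coupling, its expectation stays negative whenever all conditional laws lie in a small neighborhood $U_p$ of $p$.

Finitely many sets $U_p$ cover $\Delta$. The type of $q$ is the first one that contains it. As predictions for this type, take $T$ points within $\epsilon$ of $p$ at which $r$ is uniquely optimal, distinct across all bins and types. Such points exist on the segment from $p$ to another point where $r$ is uniquely optimal.

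Each bin has negative expected cost given the history at its opening. Summing over bins gives $\mathbb E[\mathrm{Err}_T+\mathrm{ECE}_T]\le4\epsilon T+O(1)$, where $O(1)$ covers the last bin of each type. Apply the minimax theorem to this payoff and rescale $\epsilon$. ∎

### 3.2 Lower bound from exit times

Suppose labels are i.i.d. from $q$. Give every possible prediction its own infinite i.i.d. tape. In each round, read the label from the next entry on the tape of the prediction made. This leaves the law of the game unchanged.

Now condition on the forecaster's coins and on all tapes but one. Whether the remaining bin is used is then determined. Its size at the end of the game, or at any stopping time of the game, is a bounded stopping time $\tau$ of its tape. We may therefore study one tape at a time.

Let $N_t$ count the first $t$ labels of the tape, and let $\mathcal F_t$ be its filtration. Put
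$$M_t=N_t-tq,\qquad X_t=\max\Big(\sqrt t,\ \max_{i\le t}\|M_i\|\Big),\qquad\sigma(x)=\min\{t:X_t\ge x\}.$$

**Lemma 1.** Let $r\in A\subseteq\gamma(p)$ and $0<a<\theta(p,A,r)$. For every sufficiently large $L$ there are $x_0\ge2$ and $\eta>0$ such that, for $x\ge x_0$ and $\|q-p\|\le\eta$,
$$\Pr\big[Z(M_t)\le x\text{ for all }\sigma(x)\le t\le\sigma(Lx)\ \big|\ \mathcal F_{\sigma(x)}\big]\le L^{-2a}.$$

*Proof.* Choose $a<a'<\theta(p,A,r)$ and $\kappa>0$ with $(2-\kappa)a'>2a$. Put $\Lambda=L^{2-\kappa}$. At $\sigma=\sigma(x)$ we have $\sigma\le2x^2$ and $\|M_\sigma\|\le2x$. Let $M'_i=M_{\sigma+i}-M_\sigma$.

The function $Z$ is subadditive and bounded by the norm. On the stated event, therefore, $Z(M'_i)\le3x$ until time $\sigma(Lx)$. For large $L$ we have $2+\Lambda<L^2$. So either $Z(M'_i)\le3x$ for all $i\le\Lambda x^2$, or $\|M'_i\|\ge(L-2)x$ for some such $i$. As $x\to\infty$ and $q\to p$, the upper limit of the probability is at most
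$$\Pr\Big[\sup_{h\le\Lambda}Z(W^p_h)\le3\Big]+\Pr\Big[\sup_{h\le\Lambda}\|W^p_h\|\ge L-2\Big].$$
This is $o(L^{-2a})$, by (1) and Gaussian tails. ∎

The next lemma is the core of the lower bound. Its proof uses the good-$\lambda$ method [6], which Burkholder applied to exit times [5], and a ratio inequality of the kind studied in [2].

**Lemma 2.** Let $q=p$ and $1/2<a\le1$. Suppose that either $r\notin\gamma(p)$ or $a<\theta(p,r)$. Then every bounded stopping time $\tau\ge1$ satisfies
$$\mathbb E\,\tau^a\le C\,\mathbb E\big[\tau^a\,\mathbf 1\{r\notin\gamma(N_\tau)\}\big],$$
with $C$ independent of $\tau$ and of its bound.

*Proof.* Write $I$ for the indicator. If $r\notin\gamma(p)$, some walk $\langle\ell_r-\ell_s,N_t\rangle$ has positive drift. It stays positive for all $t\ge1$ with positive probability, so $\mathbb E[\tau^aI]\ge c$. Hoeffding's inequality gives $\mathbb E[\tau^a(1-I)]\le\sum_tt^ae^{-ct}\le C$, and the claim follows.

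Now let $r\in A=\gamma(p)$. Then $Z_t=Z(M_t)=Z(N_t)$ is a nonnegative submartingale, and $Z_\tau\le\|M_\tau\|I$. Put $Z^*=\max_{t\le\tau}Z_t$. Lemma 1, with an exponent $a'$ between $a$ and $\theta(p,r)$, gives
$$\Pr[X_\tau\ge Lx]\le L^{-2a'}\Pr[X_\tau\ge x]+\Pr[Z^*>x]\qquad(x\ge x_0).$$
Integrating against $2ax^{2a-1}dx$ yields
$$(L^{-2a}-L^{-2a'})\,\mathbb EX_\tau^{2a}\le x_0^{2a}+\mathbb E(Z^*)^{2a}.$$
Since $2a>1$, Doob's inequality bounds the last term by $C\,\mathbb EZ_\tau^{2a}$. Also $\mathbb EZ_\tau^{2a}\ge\mathbb EZ_1^{2a}>0$, because $\theta(p,r)>0$. This absorbs $x_0^{2a}$. By Cauchy–Schwarz,
$$\mathbb E\tau^a\le C\,\mathbb E\big[\|M_\tau\|^{2a}I\big]\le C\Big(\mathbb E\frac{\|M_\tau\|^{4a}}{\tau^a}\Big)^{1/2}\big(\mathbb E[\tau^aI]\big)^{1/2}.\tag{3}$$
Finally, split according to $2^j\le\tau<2^{j+1}$ and use the Burkholder–Davis–Gundy inequality:
$$\mathbb E\frac{\|M_\tau\|^{4a}}{\tau^a}\le\sum_{j\ge0}2^{-ja}\,\mathbb E\|M_{\tau\wedge2^{j+1}}\|^{4a}\le C\,\mathbb E\sum_{j\ge0}2^{-ja}(\tau\wedge2^{j+1})^{2a}\le C\,\mathbb E\tau^a.$$
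Substituting into (3) proves the lemma. ∎

*Proof of Theorem 1(2).* Choose $p$ with $\theta(p,r)>1$ for all $r\in\gamma(p)$. Apply Lemma 2 with $a=1$ to every bin that is used. Summing gives $T\le C\,\mathbb E\,\mathrm{Err}_T$. ∎

## 4 Application to calibration complexity

### 4.1 The number of rounds

Near a tie, a bin distinguishes more reports as it grows. To obtain exact rates we record the set $A(v)$ of reports that still look tied in a bin of size $T^v$.

**Definition 4 (Cascade).** A *cascade* consists of a point $p$ and a nonincreasing step function $A(v)$, $v\in[0,1]$, whose values are optimal sets contained in $\gamma(p)$. Its *gain* is
$$G=\max_{r\in\mathcal R}\ \max_{0\le v\le v'\le1}\int_v^{v'}\big(1-\theta(p,A(w),r)\big)\,dw,$$
where $\theta(p,A,r)=\infty$ for $r\notin A$. Let $\alpha(\gamma)$ be the infimum of the gain over all cascades.

The endpoints $v,v'$ correspond to running Algorithm 1 with $t_1=T^v$ and $t_2=T^{v'}$.

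**Theorem 2 (Minimax exponent).** For every simple property, $e_T(\gamma)=T^{-\alpha(\gamma)+o(1)}$.

The proof is in Appendix A. The exponent satisfies
$$(1-\bar\theta(\gamma))_+\le\alpha(\gamma)\le(1-\theta(\gamma))_+.\tag{4}$$
For the first inequality, take $r\in A(1)$ and note that removing constraints cannot raise the exit exponent. For the second, take constant cascades $A\equiv\gamma(p)$.

### 4.2 The number of bins

For a continuous $d$-dimensional property, a grid of accuracy $\epsilon$ has about $\epsilon^{-d}$ bins. In the 0-1 metric, exit exponents take over the role of dimension.

**Theorem 3 (Bin complexity).**

(a) For every $\gamma$, $\ e_{T,B}(\gamma)\ge c\,(T^{-1/2}+B^{-1})$.

(b) If $1/2<a\le1$ and $a<\theta(\gamma)$, then $e_{T,B}(\gamma)\ge c\,(T^{-(1-a)}+B^{-(1-a)/a})$.

(c) If $\gamma$ is simple and $\bar\theta(\gamma)<b<1$, then $e_{T,B}(\gamma)\le C\,(T^{-(1-b)}+B^{-(1-b)/b})$.

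The proof is also in Appendix A. Suppose $\gamma$ is simple and $\theta(\gamma)=\bar\theta(\gamma)=\theta<1$. Then, over long horizons, $\epsilon^{-\theta/(1-\theta)+o(1)}$ bins are necessary and sufficient for error $\epsilon$. This number does not grow with $T$.

### 4.3 Common prediction tasks

**Corollary 1 (The mode).** The mode on $n$ classes is calibratable if and only if $n\le4$. Up to $o(1)$ in the exponents, its complexity is as follows.

| Classes | $\theta(\gamma)$ | Error $e_T$ | Bins for error $\epsilon$ |
|---|---|---|---|
| 2 | $1/2$ | $T^{-1/2}$ | $\epsilon^{-1}$ |
| 3 | $3/4$ | $T^{-1/4}$ | $\epsilon^{-3}$ |
| 4 | $\beta_4<1$ | $T^{-(1-\beta_4)}$ | $\epsilon^{-\beta_4/(1-\beta_4)}$ |
| $\ge5$ | $>1$ | bounded away from $0$ | none suffice for small $\epsilon$ |

*Proof.* Tied labels have positive mass, so the mode is simple. At an $m$-way tie containing $r$, the loss differences have covariance $p_r(I+\mathbf 1\mathbf 1^\top)$. Up to scale, this is the covariance of the differences between one Brownian motion and $m-1$ independent others. Thus $\theta(p,r)=\beta_m$, the exponent for one of $m$ Brownian motions to keep the lead. The sequence $\beta_m$ is nondecreasing, so $\theta(\gamma)=\bar\theta(\gamma)=\beta_n$.

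For $m=2$ the cone is a half-line, and for $m=3$ it is a wedge of angle $2\pi/3$. For $m=4$ it is three-dimensional, and each facet makes the angle $\arccos(1/\sqrt3)$ with its axis. With $z$ the coordinate along the axis, it strictly contains the circular cone $\{\sqrt3\,z>\|x\|_2\}$. The harmonic function of that cone is $3z^2-\|x\|_2^2$, of degree $2$. Hence $\beta_4<1$.

Ratzkin and Treibergs [21] prove that four independent Brownian pursuers on a line catch one Brownian prey in finite expected time. By Fact 1, this says that $\beta_5>1$. Now apply Theorems 1–3 and (4). ∎

Numerically, $\beta_4\approx0.913$ [21]. Four classes therefore require about $\epsilon^{-10.5}$ bins.

**Corollary 2 (Other tasks).**

1. A property is calibratable if at most three reports ever tie. This covers strongly orderable properties, and classification with an abstain option of cost below $2/3$, for every $n$.
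2. A simple property with at most two-way ties has $e_T=T^{-1/2+o(1)}$.
3. The median is calibratable for every $n$.
4. The ranking of $n$ labels by probability is calibratable if and only if $n\le2$.
5. Multilabel prediction of $m$ bits under Hamming loss is calibratable if and only if $m\le2$. For $m=2$, the error decays more slowly than every power of $T$.

*Proof.* (1) The cones of at most three tied reports cover $H_p$ and depend on at most two coordinates. One of them is therefore $H_p$, a half-space, or a wedge of angle at least $2\pi/3$. So $\theta(\gamma)\le3/4$. The boundaries of a strongly orderable property are disjoint, so it has only two-way ties. With abstain cost below $2/3$, every optimal label has mass above $1/3$, so at most two labels are optimal.

(2) Every tie gives half-spaces, so $\theta(\gamma)=\bar\theta(\gamma)=1/2$.

(3) If the medians are $i,\dots,j$ with $i<j$, no mass lies strictly between $i$ and $j$. The differences $\ell_s-\ell_i$ for $i<s\le j$ are then positive multiples of each other on $\operatorname{supp}p$. Hence $\theta(p,i)=1/2$.

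(4) At the uniform distribution every cone is a Weyl chamber. Its harmonic function is $\prod_{i<j}(x_i-x_j)$, which gives exponent $n(n-1)/4$. This exceeds $1$ for $n\ge3$, and $n=2$ is the binary mode.

(5) At the uniform distribution every cone is an orthant in $m$ independent coordinates, which gives exponent $m/2$. For $m\le2$, the cones at any tie are cut out by at most two hyperplanes, so one has exponent at most $1$. Thus $\theta(\gamma)=1$ for $m=2$, and Theorem 3(b) applies with every $a\in(1/2,1)$. ∎

## 5 Discussion

We have characterized the finite elicitable properties that can be calibrated sequentially in the 0-1 metric. The results support the use of an intermediary, as proposed in [12]. No bounded set of predictions achieves vanishing error, while a continuous prediction space does so for all strongly orderable properties and many others. They also show that no intermediary can remove the need for assumptions for the mode on five classes or for rankings of three labels.

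**Future work.** Our forecasters come from the minimax theorem, and we do not claim that they are efficient. Theorem 2 leaves open the exact rates for nonsimple losses, including the median. Our constants are not explicit, and it would be useful to know the limiting error for the mode as a function of $n$.

**Broader impacts.** Algorithm 1 relies on optional stopping, so a small 0-1 error does not show that a forecaster is informative. Conversely, with five classes even a forecaster who knows the data distribution cannot always avoid error. Audits that use this metric should account for both effects.

## A Omitted proofs

For a simple property and $r\in A\subseteq\gamma(p)$, the functionals $\ell_s-\ell_r$ with $s\in A\setminus\{r\}$ are linearly independent on $H_p$. Indeed, a combination that vanishes on $H_p$ is constant on $\operatorname{supp}p$ and has mean zero, so it vanishes on $\operatorname{supp}p$. In particular, $\theta(p,A,r)$ is finite. Throughout this appendix, Algorithm 1 uses $S=\mathcal R\setminus\{r\}$.

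### A.1 Survival of a bin

**Lemma 3.** Let $\gamma$ be simple, $p\in\Delta$ and $\delta>0$. There are integers $L\ge2$ and $t_0$, and a number $\eta>0$, with the following property. Let $t_1\ge t_0$ and $k\ge1$, and let $r\in A^{(j)}\subseteq\gamma(p)$ for $0\le j<k$. Suppose every label of a bin with report $r$ has a conditional law $q$ such that $\|q-p\|\le\eta$ and, for all $j<k$,
$$g_r(q)\le\frac{\eta}{\sqrt{t_1L^j}},\qquad g_s(q)\ge\frac1{\eta\sqrt{t_1L^j}}\quad(s\notin A^{(j)}).$$
Then its margin is at least $1$ at all sizes from $t_1$ to $t_1L^k$, with probability at least
$$\eta\prod_{j<k}L^{-\theta(p,A^{(j)},r)-\delta}.$$

*Proof.* Fix $r\in A\subseteq\gamma(p)$ and write $\theta=\theta(p,A,r)$. Call a continuous real function on $[0,L-1]$ *safe* if it stays above $-1/2$ and ends above $\sqrt L$. Let $\Omega$ be the event that $\langle\ell_s-\ell_r,W^p_h\rangle$ is safe for all $s\in A\setminus\{r\}$. Apply Fact 1 with a starting point near the apex and a set $U$ deep inside the cone. This gives $\Pr[\Omega]\ge cL^{-\theta}>L^{-\theta-\delta}$ for large $L$. If $A=\{r\}$, then $\Pr[\Omega]=1$.

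Put $d_s=-\eta$ for $s\in A$, and $d_s=1/\eta-\eta$ otherwise. Let $\Omega_\eta$ be the event that $\langle\ell_s-\ell_r,W^p_h\rangle+d_sh$ is safe for every $s\ne r$. These events are open sets of paths, and they increase to $\Omega$ as $\eta\downarrow0$. So $\Pr[\Omega_\eta]>L^{-\theta-\delta}$ for small $\eta$.

Now consider the block from size $t=t_1L^j$ to size $Lt$, with $A=A^{(j)}$. After rescaling, the drift of $\langle\ell_s-\ell_r,N\rangle$ is at least $d_s$. Take $\eta$ small and $t_0\ge4$ large. By the invariance principle, all rescaled increments are safe with conditional probability at least $L^{-\theta-\delta}$.

The margin is superadditive. On this event, a bin that starts the block with margin at least $\sqrt t$ keeps margin at least $\sqrt t/2\ge1$, and ends with margin at least $\sqrt{Lt}$.

The same invariance argument shows that the margin at size $t_1$ is at least $\sqrt{t_1}$ with probability bounded below. Decrease $\eta$ below this bound and multiply the probabilities. There are finitely many pairs $(A,r)$, so common constants exist. ∎

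Given $\delta$, choose for each $p$ a neighborhood $U_p$ of radius at most $\eta$, on which the gaps of reports outside $\gamma(p)$ are bounded away from zero. Fix a finite subcover. The *center* of $q$ is the point $p$ of the first $U_p$ in this cover that contains $q$.

### A.2 Theorem 2: upper bound

Assume $\alpha=\alpha(\gamma)>0$, since otherwise there is nothing to prove. Fix $\delta>0$ and an integer $J>2/\alpha$, and let $T$ be large. Given $q$ with center $p$, set
$$D_j=\{s:g_s(q)\le T^{-j/(2J)}\log T\},\qquad1\le j<J.$$
Then $D_j\subseteq\gamma(p)$, so the polytope $P_j=\{q'\in\Delta:D_j\subseteq\gamma(q')\}$ is nonempty. Gaps are affine and nonnegative on $P_j$. Hence the optimal set $A_j$ at a relative interior point of $P_j$ consists of the reports that are optimal throughout $P_j$. It is the smallest optimal set containing $D_j$.

Hoffman's bound [15] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $P_j$, it gives
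$$g_s(q)\le CT^{-j/(2J)}\log T\qquad(s\in A_j).$$

Put $A_0=\gamma(p)$. The sets $A_j$ are nonincreasing, so $A(v)=A_j$ on $(j/J,(j+1)/J]$ defines a cascade. We take this cascade, together with $p$, as the type of $q$. The number of types is bounded independently of $T$.

The gain of the cascade is at least $\alpha$. It is attained by a report $r$ on some interval $[j_1/J,j_2/J]$. Necessarily $r\in A_{j_2-1}$ and $j_2-j_1\ge3$. Give the type the report $r$ and the sizes
$$t_1=\max(t_0,\lceil T^{j_1/J}\rceil),\qquad t_2=\lceil T^{(j_2-2)/J}\rceil.$$

Consider a size $t_1\le t<t_2$ with $T^{j/J}\le t<T^{(j+1)/J}$. Reports outside $A_j$ have gap at least $(\log T)/\sqrt t$ if $j\ge1$, and at least a constant if $j=0$. Also $g_r(q)\sqrt t\le CT^{-1/(2J)}\log T$. After enlarging $t_0$, Lemma 3 applies with the set $A_j$ at such sizes. So, given the history at its opening, each bin reaches size $t_2$ with probability at least
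$$\rho=T^{-\Theta-\delta-o(1)},\qquad\Theta=\int_{j_1/J}^{(j_2-2)/J}\theta(p,A(v),r)\,dv.$$

At most $T/t_2+1$ bins of the type reach this size, counting the fictitious completion. The expected number opened is therefore at most $2T/(t_2\rho)$. By (2), the type contributes expected error at most
$$\frac{2Tt_1}{t_2\rho}\le T^{1-\alpha+2/J+\delta+o(1)}.$$
Sum over types and apply the minimax theorem. Finally, let $J\to\infty$ and $\delta\to0$. ∎

### A.3 Theorem 2: lower bound

Fix $\delta\in(0,1/2)$ and a cascade with gain $G$. Let it take the values $A_1\supsetneq\dots\supsetneq A_m$ on the intervals $(v_{i-1},v_i]$, where $0=v_0<\dots<v_m=1$. We show that an adversary forces $\mathbb E\,\mathrm{Err}_T\ge T^{1-G-\delta-o(1)}$. If $|A_1|=1$, then $G=1$ and Theorem 3(a) suffices. So assume $|A_1|\ge2$.

**The adversary.** Choose $q_i$ with $\gamma(q_i)=A_i$, and let
$$q=p+\sum_{i=1}^m\frac{T^{-v_{i-1}/2}}{\log T}\,(q_i-p).$$
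Then $q\to p$ as $T\to\infty$. Reports in $A_m$ are optimal at $p$ and at every $q_i$, so gaps are affine on the convex hull of these points. Thus $g_s(q)=0$ for $s\in A_m$, and
$$g_s(q)\le\frac{CT^{-v_i/2}}{\log T}\quad(s\in A_i),\qquad g_s(q)\ge\frac{cT^{-v_{i-1}/2}}{\log T}\quad(s\notin A_i).\tag{5}$$

Let $w_r=\sup\{v:r\in A(v),\ |A(v)|\ge2\}$, with $w_r=0$ if $r\notin A_1$. Call $r$ *final* if $A_m=\{r\}$. The adversary draws i.i.d. labels from $q$ until the first of these events:

- (E1) round $T$ ends;
- (E2) a bin with a final report $r$ reaches size at least $T^{w_r}$;
- (E3) a bin of size $t$ has $\|M_t\|>\sqrt t\log T$.

It then preserves the current error, in the spirit of early stopping in [20]. For some pair $(r,s)$, the bins with report $r$ in which $s$ beats $r$ hold at least a $|\mathcal R|^{-2}$ share of the wrong rounds. For the rest of the game, the adversary plays a label $y$ with $\ell_{r,y}>\ell_{s,y}$. Those bins stay wrong. It therefore suffices to bound from below the expected number $F_{\rm tot}$ of wrong rounds at the stopping time.

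By Hoeffding's inequality and a union bound, (E3) has probability $o(1)$. Fix a used bin with report $r$, conditioning as in Section 3.2. Let $\tau\ge1$ be its size at the stopping time, and let $F=\mathbb E[\tau\mathbf 1\{\text{wrong}\}]$. By (E3),
$$\|M_t\|\le2\sqrt t\log T\qquad(t\le\tau).\tag{6}$$

**Step 1: trailing a persistent rival is costly.** Suppose $r\in A_1$. Choose $s\in A(w_r)\setminus\{r\}$, taking $s\in A_m$ unless $r$ is final. Let $g=g_s(q)$ and
$$V_t=\langle\ell_r-\ell_s,M_t\rangle-gt\ \le\ \langle\ell_r-\ell_s,N_t\rangle.$$
The bin is wrong whenever $V_t>0$. We claim that
$$F\ge c,\qquad\Pr\Big[\max_{t\le\tau}V_t\ge x\Big]\le\frac{CF\log^2T}{x^2}\quad(x>0).\tag{7}$$

The steps of $V$ are bounded and have mean $-g$, which tends to zero. By simplicity, their variance is bounded below. So $e^{\kappa V_t}$ is a submartingale when $\kappa$ is a large constant multiple of $g$. Let $\Phi_t=(e^{\kappa V_t}-1)_+/\kappa$, read as $(V_t)_+$ if $g=0$. This is also a submartingale.

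If $g>0$, then $r$ is final and $\tau\le\lceil T^{w_r}\rceil$, so (5) and (6) give $\kappa V_t\le C$ for $t\le\tau$. In all cases, then, $(V_t)_+\le\Phi_t\le C(V_t)_+$ up to time $\tau$. Since $V_\tau\le\tau$, we obtain $CF\ge\mathbb E\Phi_\tau\ge\mathbb E\Phi_1\ge c$.

Let $E$ be the event in (7). On $E$, (6) forces $\tau\ge x^2/(4\log^2T)$. Optional stopping gives
$$x\Pr[E]\le\mathbb E[\Phi_\tau\mathbf 1_E]\le C\log T\cdot\mathbb E\big[\sqrt\tau\,\mathbf 1_E\mathbf 1\{\text{wrong}\}\big]\le\frac{CF\log^2T}{x}.$$
This proves (7).

The bound $F\ge c$ also holds for $r\notin A_1$. For $s\in A_m$, the process $\langle\ell_r-\ell_s,N_t\rangle_+$ is a submartingale. Its mean at $t=1$ is bounded below, because $\ell_r-\ell_s$ is positive somewhere on $\operatorname{supp}p$.

**Step 2: trailing any nearly tied rival is costly.** Let $r\in A_1$. Take $L$ and $x_0$ from Lemma 1, valid for the exponents $\theta(p,A_i,r)-\delta$ of all sets $A_i\ni r$ with $|A_i|\ge2$. Let $x\ge x_0$ satisfy $x^2=T^v$ with $v\le w_r$, and define $Z$ using $A=A(v)$. Let $\nu$ be the first $t\in[\sigma(x),\sigma(Lx)]$ with $Z(M_t)>x$, or $\infty$ if there is none. We claim that
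$$\Pr[\nu\le\tau]\le CF\log^2T/x^2.\tag{8}$$

Let $M'_i=M_{\nu+i}-M_\nu$ and $k=\lceil x^2\rceil$. Consider the event that
$$\langle\ell_r-\ell_{s'},M'_i\rangle>-x/2\quad(s'\in A,\ i\le k),\qquad\langle\ell_r-\ell_s,M'_k\rangle>(L+3)x.$$
By linear independence, some direction in $H_p$ increases all the functionals with $s'\ne r$. The corresponding Brownian event thus has positive probability. After enlarging $x_0$, our event has conditional probability at least $c$ given $\mathcal F_\nu$.

Suppose it occurs and $\nu\le\tau$. Up to size $\nu+k\le Cx^2$, the gap of any report in $A$ contributes drift at most $Cx/\log T$, by (5). The rival attaining $Z(M_\nu)$ therefore beats $r$ at all sizes from $\nu$ to $\nu+k$. Moreover $\|M_\nu\|\le Lx+2$, so $V_{\nu+k}\ge x$.

If $\tau\le\nu+k$, the bin is wrong and has size at least $x^2/(4\log^2T)$, by (6). Otherwise $V$ reaches $x$ before time $\tau$. Markov's inequality and (7) bound these two cases, which proves (8).

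**Step 3: iterating over scales.** Let $x_j=x_0L^j$, for those $j$ with $x_j^2\le T^{w_r}$. Let $\theta_j$ be the exponent of $r$ at the corresponding scale, and put $b_j=x_j^2\Pr[X_\tau\ge x_j]$. Lemma 1, (8) and $F\ge c$ give
$$b_{j+1}\le L^{2(1-\theta_j+\delta)}b_j+CF\log^2T,\qquad b_0\le CF.$$
There are $O(\log T)$ scales. Unrolling the recursion gives, for $x_j^2=T^v$,
$$b_j\le F\,T^{G_r(v)+\delta+o(1)},\qquad G_r(v)=\max_{v'\le v}\int_{v'}^v\big(1-\theta(p,A(w),r)\big)\,dw\le G.\tag{9}$$
Since $\tau\le X_\tau^2$, we get
$$\mathbb E[\tau\wedge T^{w_r}]\le x_0^2+L^2\sum_jb_j\le F\,T^{G+\delta+o(1)}.$$
For $r\notin A_1$, the same conclusion follows from $F\ge c$.

If $r\notin A_m$, then (5) and (6) show that the bin is wrong whenever $\tau>T^{w_r}\log^5T$. If $r\in A_m$, such sizes do not occur. Hence every used bin satisfies
$$\mathbb E\tau\le F+\log^5T\cdot\mathbb E[\tau\wedge T^{w_r}]\le F\,T^{G+\delta+o(1)}.$$
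Summing over bins gives $\Pr[\mathrm{E1}]\le F_{\rm tot}\,T^{G-1+\delta+o(1)}$.

A final report has exponent zero on $(w_r,1]$, so $G_r(w_r)+1-w_r\le G$. At the last scale, (9) then gives $\Pr[\tau\ge T^{w_r}]\le F\,T^{G-1+\delta+o(1)}$. Summing over bins bounds $\Pr[\mathrm{E2}]$ by the same quantity as $\Pr[\mathrm{E1}]$.

Since $\Pr[\mathrm{E1}]+\Pr[\mathrm{E2}]\ge1-o(1)$, we conclude that $F_{\rm tot}\ge T^{1-G-\delta-o(1)}$. Let $\delta\to0$ and take the infimum over cascades. ∎

### A.4 Proof of Theorem 3

**(a)** The interior of $\Delta$ is connected and meets at least two of the closed level sets of $\gamma$. So some $p$ of full support has $|\gamma(p)|\ge2$. Draw i.i.d. labels from $p$. For $s\in\gamma(p)$ and a bin with report $r$,
$$\langle\ell_r-\ell_s,M_\tau\rangle\le\|M_\tau\|\,\mathbf 1\{\text{wrong}\},$$
because in a correct bin the left side is at most $\langle\ell_r-\ell_s,N_\tau\rangle\le0$.

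Sum over bins, maximize over $s$, and take expectations. The terms $\langle\ell_r,M_\tau\rangle$ have mean zero. What remains on the left is the expected maximum of at least two distinct centered walks of length $T$. Therefore
$$c\sqrt T\le\mathbb E\sum_{\text{wrong bins}}\|M_\tau\|.$$
Since $\|M_\tau\|\le2\tau$, we get $\mathbb E\,\mathrm{Err}_T\ge c\sqrt T$.

For the dependence on $B$, fix $z>0$ and let $Q=\sup_{t\ge0}(\|M_t\|-t/z)$. The exponential supermartingale bound for each sign vector gives $\Pr[Q>x]\le2^ne^{-2x/z}$, so $\mathbb EQ\le Cz$. The variable $Q$ is independent of whether its bin is used, and $\|M_\tau\|\le\tau/z+Q$. Hence
$$c\sqrt T\le\mathbb E\,\mathrm{Err}_T/z+CBz.$$
Taking $z=c\sqrt T/(2CB)$ gives $\mathbb E\,\mathrm{Err}_T\ge c'T/B$.

**(b)** Choose $p$ with $\theta(p,r)>a$ for all $r\in\gamma(p)$, and draw i.i.d. labels from $p$. By subadditivity of $t^a$, Lemma 2 and concavity,
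$$T^a\le\mathbb E\sum_u\tau_u^a\le C\,\mathbb E\sum_{u\text{ wrong}}\tau_u^a\le C\min\big\{\mathbb E\,\mathrm{Err}_T,\ B^{1-a}(\mathbb E\,\mathrm{Err}_T)^a\big\}.$$
Both bounds follow.

**(c)** We may assume that $T$ and $B$ are large. Choose $\delta>0$ with $b'=\bar\theta(\gamma)+\delta<b$. Let the type of $q$ consist of its center $p$ and a report $r\in\gamma(q)\subseteq\gamma(p)$, and let $m$ be the number of types. Run Algorithm 1 with
$$t_1=\max(t_0,\lceil TB^{-1/b}\rceil),\qquad t_2=T.$$
Here $g_r(q)=0$, so for large $t_0$ Lemma 3 applies with $A^{(j)}=\gamma(p)$. Each bin is thus the last of its type with conditional probability at least $\rho=c(t_1/T)^{b'}$.

Allow each type $k=\lfloor(B-1)/m\rfloor$ bins. If a type needs more, send all remaining rounds to one spare bin. By (2),
$$\frac{\mathbb E\,\mathrm{Err}_T}{T}\le\frac{mt_1}{\rho T}+m(1-\rho)^k\le C\Big(\frac{t_1}T\Big)^{1-b}+m\exp\big(-cB^{1-b'/b}\big).$$
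This is at most $C(T^{-(1-b)}+B^{-(1-b)/b})$. The minimax theorem, applied to strategies that use at most $B$ bins, completes the proof. ∎
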